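\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{Quartic Growth in Stopped Control Problems for the Navier-Stokes Equations with Smooth Controls and Finite-Dimensional Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the control problem of Benner and Trautwein for the stochastic Navier-Stokes equations on a bounded domain in two or three dimensions, with the tracking cost stopped when the $H^1$-norm of the velocity exceeds a given level. We ask how fast this cost grows away from a minimizer. The noise is additive, has moderate amplitude, and acts on a finite but sufficiently large number of Stokes modes. The controls are pointwise bounded, the initial value is regular, and the target has bounded variation in time.

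If the action of the control on the noise-free modes is small compared with the noise, then there is a unique optimal control adapted to the noise. The excess cost of any admissible control is then at least a multiple of the fourth power of its $L^2$-distance to the optimal one. If zero is an interior control value and every noisy mode lies in the range of the control operator, then no smaller exponent is possible at any local minimizer. Both results apply to the control operators $A^{-s}$ with $s>2$ and a suitably chosen noise. In this case the order of growth is exactly four, rather than two.
\end{abstract}

\section{Introduction}

This paper concerns the optimal control of a viscous incompressible flow under random forcing. We want to know how close a control with nearly optimal cost must be to an optimal control. Estimates of this type turn bounds on the cost into bounds on the control, and they underlie the stability and error analysis of control problems.

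In three dimensions, the state equation is only known to be well posed up to a stopping time. Benner and Trautwein \cite{bt2,bt} therefore stop the tracking cost at the first time $\tau_m^u$ at which a norm of the velocity $y$ exceeds a level $m$. They minimize
\[
 J_m(u)=\frac12\,\E\int_0^{\tau_m^u}\|A^\gamma(y(t)-y_d(t))\|^2\,dt+\frac12\,\E\int_0^T\|A^\beta u(t)\|^2\,dt,
\]
where $A$ is the Stokes operator. For linear multiplicative noise, \cite[Section 7]{bt} applies the second order sufficient condition \cite[Theorem 4.23]{tr}. Its conclusion is
\begin{equation}\label{growth}
 J_m(u)\ge J_m(\overline u)+\kappa\,\|u-\overline u\|_2^{\,q},\qquad \kappa>0,
\end{equation}
with $q=2$, for $u$ near the optimal control $\overline u$. Here $\|\cdot\|_2$ is the norm of $L^2(\Omega\times(0,T);D(A^\beta))$. The second derivative used there contains no contribution from the dependence of $\tau_m^u$ on $u$. We ask for the true exponent $q$, and we answer the question for additive noise on finitely many modes.

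Most related work has a fixed time horizon. Dynamic programming for the stochastic Navier-Stokes equations is developed in \cite{dd} for two dimensions and in \cite{ma} for three dimensions, with noise on all modes. The latter paper assumes bounded controls and a smoothing control operator, and obtains optimality within a class of martingale solutions. For degenerate noise in Hilbert spaces, \cite{fsw} proves $C^{1,1}$ regularity of the value function under convexity or comparison assumptions. Second order necessary conditions for stochastic controls are studied in \cite{fzz}. For exit time problems in finite dimensions, we refer to \cite{bsy,bn} for the value function, to \cite{rz} for the stability of relaxed feedbacks under nondegenerate noise, and to \cite{cz} for a maximum principle with a control-dependent terminal time. We know of no work that determines the exponent in (\ref{growth}) for a stochastic exit time problem.

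Our main contribution consists of two theorems. Both use the $H^1$-norm for stopping, pointwise bounded controls, regular data, and a noise of amplitude $\sigma$ on the first $N$ Stokes modes, with $N$ large and $\sigma^2\le\min\{1,\lambda_N/N\}$; see (A1)--(A3) below. Let $F$ be the control operator and $P_N$ the projection onto the noisy modes.
\begin{itemize}
 \item If $\lambda_N^{5/4}\|(I-P_N)F\|\le c_0\sigma^3$, then there is a unique optimal control, and (\ref{growth}) holds with $q=4$ for all admissible controls (Theorem \ref{thm:lower}).
 \item If zero is an interior control value and the range of $F$ contains the noisy modes, then (\ref{growth}) fails for every $q<4$ in every neighborhood of every local minimizer (Theorem \ref{thm:upper}).
\end{itemize}
Neither $m$, $T$ nor the data have to be small, and the control may act on infinitely many modes that carry no noise. Multiplicative noise is not covered.

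The exponent can be understood as follows. An optimal control is switched off abruptly at the exit time. A perturbation of size $\varepsilon$ that also adjusts the switching time costs only $\varepsilon^2$. However, it moves the exit time by $\varepsilon$ on average, and hence it moves the control by $\sqrt\varepsilon$ in $L^2$. Stopping thus produces the behavior known from bang-bang problems \cite{cww,djns}, although the cost contains a Tikhonov term.

The proof of the lower bound combines two nearly optimal controls into a better one. We cancel their difference on the noisy modes by a Girsanov shift, as is done in the ergodic theory of SPDEs \cite{gmr}. We then average them with a random weight, which is the posterior probability process of sequential testing \cite{sh}. The main difficulty is that the two flows leave the ball at different times. To handle this, we prove a second order estimate for the value function that is uniform up to the sphere. It uses a rotation of the noise, a device from Krylov's method of quasiderivatives, for which see \cite{zh}. The second derivative bounds in \cite{zh} degenerate at the boundary. Our separate treatment of mixed and normal directions is a probabilistic counterpart of classical boundary estimates such as those in \cite{cns}.

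Section 2 fixes the notation and the assumptions. Section 3 contains estimates for the state and its exit time, and Section 4 introduces the value function. Its behavior near the sphere is analyzed in Section 5. The mixture of two controls is constructed in Section 6, and the main results are proved in Section 7.

\section{Preliminaries}

\subsection{Functional Background}

Let $\mathcal D\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded domain with smooth boundary. We write $H$ for the $L^2$-closure of the smooth, compactly supported, divergence free fields, and $\Pi$ for the orthogonal projection onto $H$. The norm and inner product of $H$ are $\|\cdot\|$ and $(\cdot,\cdot)$. Let $A=-\Pi\Delta$ be the Stokes operator with no-slip boundary condition, and set $B(y,w)=\Pi(y\cdot\nabla)w$ and $B(y)=B(y,y)$. On $V=D(A^{1/2})$ we use
\[
 |y|=\|A^{1/2}y\|,\qquad \langle y,w\rangle=(A^{1/2}y,A^{1/2}w).
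\]
Let $(e_k)$ be an orthonormal basis of $H$ with $Ae_k=\lambda_ke_k$ and $0<\lambda_1\le\lambda_2\le\dots$. Comparison with the Dirichlet Laplacian gives $k\le C\lambda_k^{n/2}$. For $0\le r\le1$, the spectral theorem yields
\begin{equation}\label{semigroup}
\begin{gathered}
 \|A^re^{-tA}\|_{\mathcal L(H)}\le Ct^{-r}e^{-\lambda_1t/2},\qquad \|A^{-r}(e^{-tA}-I)\|_{\mathcal L(H)}\le t^r,\\
 \Big|\int_0^te^{-(t-s)A}g(s)\,ds\Big|^2\le\int_0^t\|g(s)\|^2ds .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:B}
We have $\|A^{-1/4}B(y,w)\|\le C|y||w|$. Moreover, $B$ is bounded from $D(A)\times D(A)$ to $D(A^{1/5})$, and
\[
 \|A^{1/5}B(y)\|\le C|y|^{11/10}\|Ay\|^{9/10}.
\]
\end{lemma}

\begin{proof}
The first bound is a case of \cite[Lemma 2.2]{gm}. Put $M=\|y\|_{L^\infty}+\|\nabla y\|_{L^3}$, so that $M\le C|y|^{1/2}\|Ay\|^{1/2}$. The field $(y\cdot\nabla)w$ is bounded by $CM|w|$ in $L^2$ and by $CM\|Aw\|$ in $H^1$. Hence it is bounded by $CM|w|^{3/5}\|Aw\|^{2/5}$ in $H^{2/5}$. Finally, $\Pi$ maps $H^{2r}$ boundedly into $D(A^r)$ for $r<1/4$, see \cite{fm}.
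\end{proof}

\begin{lemma}\label{lem:gronwall}
Let $t_1\le T$, and let $y,y',g\in C([0,t_1];V)$ satisfy $|y|,|y'|\le m$ and
\[
 y(t)-y'(t)=g(t)-\int_0^te^{-(t-s)A}[B(y(s))-B(y'(s))]\,ds .
\]
Then $\sup|y-y'|\le C\sup|g|$, where $C$ depends only on $\mathcal D$, $m$ and $T$.
\end{lemma}

\begin{proof}
By (\ref{semigroup}) and Lemma \ref{lem:B}, the integrand is bounded in $V$ by $C(t-s)^{-3/4}|y(s)-y'(s)|$. The claim follows from the singular Gronwall inequality \cite[Lemma 7.1.1]{he}.
\end{proof}

\subsection{The Noise and the Admissible Controls}\label{sec:noise}

We fix $T,m>0$, $\beta\in(0,\frac12]$ and $\gamma\in[0,\frac12]$, and we set $\cU=D(A^\beta)$. Let $H_N$ be the span of $e_1,\dots,e_N$. Let $P_N$ be the orthogonal projection onto $H_N$, and $P_N^\perp=I-P_N$. The following assumptions hold throughout.
\begin{itemize}
 \item[(A1)] The initial value $\xi\in D(A^{9/8})$ is deterministic, with $|\xi|<m$. The target $y_d\colon[0,T]\to D(A^\gamma)$ has bounded variation.
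 \item[(A2)] The operator $F\colon\cU\to V$ is linear and bounded. The set $K\subset\cU$ is closed, bounded and convex, and $0\in K$.
 \item[(A3)] We have $N\ge N_0$, $0<\sigma\le1$ and $\sigma^2N\le\lambda_N$.
\end{itemize}
We call $\mathcal D,T,m,\beta,\gamma,\xi,y_d,F,K$ the \emph{data}. The number $N_0\ge2$ depends only on the data. It satisfies $\lambda_{N_0}\ge1$ and is fixed in the proofs of Lemmas \ref{lem:apriori} and \ref{lem:tangential}. Positive constants $c,C$ depend only on the data, whereas $c_*,C_*$ may also depend on $N$ and $\sigma$. We abbreviate
\[
 \lambda=\lambda_N,\qquad \Lambda=\lambda/\sigma^2\ge1 .
\]

Let $(W(t))_{t\ge0}$ be a standard Brownian motion in the Euclidean space $(H_N,\langle\cdot,\cdot\rangle)$, with augmented natural filtration $(\cF_t)$. Thus $W$ is a $Q$-Wiener process in $H$ with $Q=A^{-1}P_N$. A \emph{control} is a predictable process with values in $K$. The set $U$ of admissible controls consists of the restrictions of controls to $[0,T]$, and
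\[
 \|u\|_p^p=\E\int_0^T\|u(t)\|_\cU^p\,dt,\qquad 1\le p<\infty .
\]
We write a predictable process as $u(t)=\mathbf u(t,W)$, where $\mathbf u$ is a predictable functional on path space. The process is \emph{simple} if there is a finite partition $(t_j)$ of $[0,T]$ such that, on each $(t_j,t_{j+1}]$, it is constant in time and depends only on the path up to $t_j$. Simple controls are dense in $U$, as one sees by averaging over the preceding interval of a fine partition.

Let $\varrho$ be a finite stopping time of a filtration for which $W$ is a Brownian motion. If the path of $W$ up to $\varrho$ is frozen, then $u(\varrho+\cdot)$ is a control for the independent Brownian motion $W(\varrho+\cdot)-W(\varrho)$. Hence estimates that are uniform in the control and in the initial state also hold conditionally after $\varrho$. We refer to this as \emph{conditioning at $\varrho$}.

\begin{proposition}[{\cite[Proposition 1.3 (ii)]{hs}}]\label{prop:maximal}
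For every bounded predictable process $\Psi$ with values in the Hilbert-Schmidt operators from $H_N$ to $V$,
\[
 \E\sup_{t\le T}\Big|\int_0^te^{-(t-s)A}\Psi(s)\,dW(s)\Big|\le C\,\E\Big(\int_0^T\|\Psi(s)\|_{HS}^2\,ds\Big)^{1/2}.
\]
\end{proposition}

\section{The Stochastic Navier-Stokes Equations}

The state equation is
\begin{equation}\label{nse}
 dy=-[Ay+B(y)-Fu]\,dt+\sigma\,dW,\qquad y(0)=y_0,
\end{equation}
and its exit time is $\tau=\inf\{t\ge0:|y(t)|>m\}\in[0,\infty]$. We split $y=x+z$ with $x=P_Ny$ and $z=P_N^\perp y$. Then
\begin{equation}\label{split}
 dx=b\,dt+\sigma\,dW,\qquad b=-Ax-P_N[B(y)-Fu],\qquad \dot z=-Az-P_N^\perp[B(y)-Fu].
\end{equation}
Since the noise is additive, (\ref{nse}) makes sense for any continuous path in place of $W$.

\begin{lemma}\label{lem:apriori}
Let $y_0=\xi$. For every continuous noise path and every measurable $u$ with values in $K$, equation (\ref{nse}) has a unique maximal solution that is continuous in $D(A)$. It is global if $\tau=\infty$, and it extends beyond $\tau$ otherwise. Up to time $\tau$ we have
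\begin{equation}\label{apriori}
\begin{gathered}
 \|A^{9/8}z\|+\|A^{1/8}\dot z\|\le C\sqrt\lambda,\qquad |b|\le C\lambda,\\
 |z|\le\tfrac12(m-|\xi|),\qquad |z(t)-z(s)|\le C(\lambda|t-s|)^{5/8}.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{semigroup}) and Lemma \ref{lem:B}, the mild equation for $y-\sigma W$ can be solved locally by contraction in $C([0,t];D(A))$. The solution can be continued as long as $\|Ay\|$ stays bounded.

Let $t\le\tau$ be a time of existence, and put $M=\sup_{s\le t}\|Ay(s)\|$. Then $\|A^{1/5}[B(y)-Fu]\|\le C(1+M^{9/10})$ on $[0,t]$. Since $\frac98-\frac15<1$, the variation of constants formula gives $\|A^{9/8}z\|\le C(1+M^{9/10})$, with $C$ independent of $t$. Therefore $M\le m\sqrt\lambda+C(1+M^{9/10})$, which implies $M\le C\sqrt\lambda$. This proves the continuation property and, by (\ref{split}), the first line of (\ref{apriori}).

Next, $|z|\le\lambda^{-5/8}\|A^{9/8}z\|\le C\lambda^{-1/8}$, which is at most $\frac12(m-|\xi|)$ if $N_0$ is large. The last bound follows from $|w|\le\|A^{1/8}w\|^{5/8}\|A^{9/8}w\|^{3/8}$ with $w=z(t)-z(s)$.
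\end{proof}

The solution is a nonanticipating Borel function of the initial state, the control and the noise path. By Lemma \ref{lem:gronwall}, it agrees up to time $\tau\wedge T$ with the local mild solution in the sense of \cite{bt} for $\alpha=\frac12$.

Let $\cR\subset V$ be the set of all values $y(t)$, $t\le\tau$, taken by the solutions in Lemma \ref{lem:apriori}. Noise paths and controls can be concatenated. Hence every solution that starts in $\cR$ stays in $\cR$ and satisfies (\ref{apriori}) up to its exit time. From now on, all initial states belong to $\cR$.

We measure the distance to the sphere by
\[
 \psi(y)=m^2-|y|^2 .
\]
This function has Lipschitz constant $2m$ on the ball. If $y\in\cR$ and $\psi(y)\le m^2/2$, then $|x|\ge m/2$ by (\ref{apriori}). It\^o's formula, (\ref{apriori}) and (A3) give, up to time $\tau$,
\begin{equation}\label{ito}
 d\psi(y)=a\,dt-2\sigma\langle x,dW\rangle,\qquad |a|=\big|2\langle x,b\rangle+\sigma^2N+2(Az,\dot z)\big|\le C\lambda .
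\end{equation}
The drift of $|x(t)-x(0)|^2$ is bounded by $C\lambda$ in the same way, and $|z(t)-z(0)|^2\le C\min\{1,(\lambda t)^{5/4}\}\le C\lambda t$. Thus, for every finite stopping time $\varrho\le\tau$,
\begin{equation}\label{displacement}
 \E|y(\varrho)-y_0|^2\le C\lambda\,\E\varrho .
\end{equation}

\begin{lemma}\label{lem:ruin}
There is $c_1\in(0,m^2/2]$, depending only on the data, with the following property. Let $0<h\le c_1/\Lambda$ and $\psi(y_0)\le h$, and put $\zeta=\tau\wedge\inf\{t:\psi(y(t))\ge h\}$. Then, for every control,
\[
 \E\zeta\le C\sigma^{-2}h\,\psi(y_0),\qquad \Big|\PP\big(\psi(y(\zeta))=h\big)-\frac{\psi(y_0)}h\Big|\le C\Lambda\,\psi(y_0).
\]
\end{lemma}

\begin{proof}
Up to time $\zeta$, the nonnegative process $\psi(y)(h-\psi(y))$ has drift
\[
 a(h-2\psi(y))-4\sigma^2|x|^2\le C\lambda h-\sigma^2m^2\le-\sigma^2m^2/2,
\]
provided that $c_1$ is small. This gives the first bound. In particular, $\zeta$ is finite and $\psi(y(\zeta))\in\{0,h\}$. By (\ref{ito}), $|\E\psi(y(\zeta))-\psi(y_0)|\le C\lambda\,\E\zeta$. Division by $h$ gives the second bound.
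\end{proof}

\begin{lemma}\label{lem:exit}
For every control and all $t>0$,
\begin{equation}\label{tail}
 \PP(\tau>t)\le C\Lambda\,\psi(y_0)\big(1+(\lambda t)^{-1/2}\big).
\end{equation}
For $t\le T$, we have
\begin{equation}\label{mean}
 \E(\tau\wedge t)\le C\Lambda\sqrt t\,\psi(y_0).
\end{equation}
Let $y'$ be a second solution with the same noise, with initial state $y_0'$, control $u'$ and exit time $\tau'$. Let $t\le T$ and $\varrho=\tau\wedge\tau'\wedge t$, and put $Y=|y_0-y_0'|+\int_0^\varrho\|u-u'\|_\cU\,ds$. Then
\begin{equation}\label{stability}
 \sup_{s\le\varrho}|y(s)-y'(s)|\le CY,\qquad \E|\tau\wedge t-\tau'\wedge t|\le C\Lambda\sqrt t\;\E Y .
\end{equation}
\end{lemma}

\begin{proof}
Put $h=c_1\Lambda^{-1}\min\{1,\sqrt{\lambda t}\}$. If $\psi(y_0)>h$, then (\ref{tail}) is trivial. Otherwise it follows from Lemma \ref{lem:ruin}, because $\PP(\tau>t)\le\PP(\psi(y(\zeta))=h)+t^{-1}\E\zeta$. Integration yields (\ref{mean}).

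The first bound in (\ref{stability}) follows from Lemma \ref{lem:gronwall}. On $\{\varrho<t\}$, one of the two states lies on the sphere at time $\varrho$, so both satisfy $\psi\le CY$ at that time. Conditioning at $\varrho$ and (\ref{mean}) give the second bound.
\end{proof}

By (\ref{tail}) with $\psi(y_0)=0$, the exit time is almost surely the first hitting time of the sphere. In particular, it does not change if the control is modified after $\tau$.

\section{The Stopped Control Problem}

For $u\in U$, let $y$ be the solution with $y_0=\xi$, and put $\tau_m^u=\tau\wedge T$. With $\ell(t,y)=\frac12\|A^\gamma(y-y_d(t))\|^2$, the cost functional and its infimum are
\[
 J_m(u)=\E\int_0^{\tau_m^u}\ell(t,y(t))\,dt+\frac12\|u\|_2^2,\qquad J_m^*=\inf_{u\in U}J_m(u).
\]
By (\ref{stability}), $J_m$ is continuous on $U$.

\begin{remark}
Without noise, there need not be a unique optimal control. Let $\sigma=0$, $\xi=0$ and $F=A^{-s}$ with $s\ge\frac12$, and let $\mathcal D$ be invariant under a reflection. Choose an eigenfunction $e$ that is odd under this reflection, and an even field $e'$ with $\|A^\gamma e'\|=1$. Take $K=\{re:|r|\le R\}$ and $y_d=Me'$. Then $J_m(-u)=J_m(u)$, so a unique optimal control would be zero, with cost $TM^2/2$.

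For the constant control $Re$, we have $\frac{d}{dt}(y,e)\ge cR-C$ up to the exit time, with $c,C$ independent of $R$ and $M$. Hence $\tau\le T/2$ if $R$ is large. For this $R$, the cost is at most $TM^2/4+O(M)$ as $M\to\infty$, so zero is not optimal for large $M$. This example is the case $G=0$ of \cite{bt}. Thus the existence and uniqueness statement \cite[Theorem 3]{bt} needs further assumptions, and we do not use it.
\end{remark}

Let $f(t,y,u)=\ell(t,y)+\frac12\|u\|_\cU^2$ for $t\le T$, and $f=0$ for $t>T$. On the ball and for $u\in K$, this function is bounded, nonnegative, convex in $(y,u)$ and Lipschitz in $y$. For $t\ge0$ and $y_0\in\cR$, we define
\[
 J(t,y_0;u)=\E\int_0^\tau f(t+s,y(s),u(s))\,ds,\qquad v(t,y_0)=\inf_uJ(t,y_0;u).
\]
Then $v(t,\cdot)=0$ for $t\ge T$. Since a control can be switched off at the exit time, we have
\begin{equation}\label{after}
 v(0,\xi)=J_m^*,\qquad J_m(u)=J(0,\xi;u)+\frac12\,\E\int_{\tau_m^u}^T\|u\|_\cU^2\,dt .
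\end{equation}

\begin{lemma}\label{lem:value}
The value function satisfies
\begin{equation}\label{lipschitz}
 0\le v(t,y_0)\le C\Lambda\,\psi(y_0),\qquad |v(t,y_0)-v(t',y_0')|\le C|t-t'|+C\Lambda|y_0-y_0'| .
\end{equation}
For every control $u$ and every finite stopping time $\varrho\le\tau$,
\begin{equation}\label{dpp}
 v(t,y_0)\le\E\Big[\int_0^\varrho f(t+s,y(s),u(s))\,ds+v(t+\varrho,y(\varrho))\Big]\le J(t,y_0;u).
\end{equation}
The second inequality also holds for stopping times of a larger filtration for which $W$ is a Brownian motion.
\end{lemma}

\begin{proof}
The bounds (\ref{lipschitz}) hold for $J(\cdot,\cdot;u)$, uniformly in $u$. Indeed, the first one follows from (\ref{mean}), and the dependence on $y_0$ is controlled by (\ref{stability}). The dependence on $t$ is controlled by
\[
 \int_0^\infty\sup_{y,u}|f(t+s,y,u)-f(t'+s,y,u)|\,ds\le C|t-t'|,
\]
which holds because $y_d$ has bounded variation.

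The second inequality in (\ref{dpp}) follows by conditioning at $\varrho$. For the first one, we divide the separable space $[0,\infty)\times\cR$ into countably many relatively Borel sets of small diameter. By the uniform bounds, each set admits one control that is $\varepsilon$-optimal at all its points. We use $u$ up to time $\varrho$. Afterwards we use the control assigned to $(t+\varrho,y(\varrho))$, driven by $W(\varrho+\cdot)-W(\varrho)$. The claim follows as $\varepsilon\to0$.
\end{proof}

\section{The Cost near the Sphere}

We first compare two states with the same norm. The Lipschitz constant of $v$ then gains a factor $\psi$.

\begin{lemma}\label{lem:tangential}
If $y_0,y_0'\in\cR$ and $\psi(y_0)=\psi(y_0')=h\le m^2/2$, then
\[
 |v(t,y_0)-v(t,y_0')|\le C\Lambda^2h\,|y_0-y_0'| .
\]
\end{lemma}

\begin{proof}
Put $\delta=|y_0-y_0'|$, $x_0=P_Ny_0$ and $x_0'=P_Ny_0'$. Since $|x_0|,|x_0'|\ge m/2$, there are a rotation $O$ of $H_N$ and a number $\mu$ such that
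\[
 x_0'=(1+\mu)Ox_0,\qquad \|O-I\|_{\mathcal L(H_N)}+|\mu|\le C\delta .
\]
Fix a control $u$. Let $y$ start at $y_0$ with noise $W$, and let $y'$ start at $y_0'$ with noise $OW$, both under the control $u$. The Brownian motion $OW$ generates the same filtration as $W$, so (\ref{dpp}) applies to both solutions. We set $\varrho=\tau\wedge\tau'\wedge\lambda^{-1}$ and consider times $s\le\varrho$.

\emph{Step 1: the distance of the two flows.}
The process $q=x'-Ox$ has no martingale part, and $q(0)=\mu Ox_0$. By (\ref{apriori}) and Lemma \ref{lem:B},
\[
 |\dot q|=|b'-Ob|\le C\lambda(|y'-y|+\delta).
\]
The difference $w=z'-z$ satisfies
\[
 w(s)=e^{-sA}w(0)-\int_0^se^{-(s-r)A}P_N^\perp[B(y')-B(y)]\,dr .
\]
Since $|y'-y|\le|q|+C\delta+|w|$, the function $M(s)=\sup_{r\le s}|y'(r)-y(r)|$ obeys
\[
 M(s)\le C\delta+C\lambda\int_0^sM(r)\,dr+C\lambda^{-1/4}M(s).
\]
If $N_0$ is large, the last term can be absorbed, and Gronwall's inequality gives $M(\varrho)\le C\delta$. Inserting this into the two equations and using (\ref{semigroup}), we get
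\begin{equation}\label{increments}
 |q(s)-q(0)|\le C\delta\lambda s,\qquad \|A^{-1/8}(w(s)-w(0))\|\le C\delta s^{5/8}.
\end{equation}

\emph{Step 2: the difference of the norms.}
We have
\[
 |y'|^2-|y|^2=2\langle q,Ox\rangle+|q|^2+\langle w,z+z'\rangle,
\]
and this expression vanishes at time zero. By (\ref{apriori}) and (\ref{increments}), the increment of the last term over $[0,s]$ is at most
\[
 \|A^{-1/8}(w(s)-w(0))\|\,\|A^{9/8}(z+z')(s)\|+|w(0)|\,|(z+z')(s)-(z+z')(0)|\le C\delta(\lambda s)^{5/8}
\]
in absolute value. Up to an error $C\delta\lambda s$, the increment of the first two terms equals
\[
 2\langle q(0),O(x(s)-x_0)\rangle=\mu\big(|x(s)|^2-|x_0|^2-|x(s)-x_0|^2\big).
\]
If $\varrho=\tau$, then $|x(\varrho)|^2-|x_0|^2=h-|z(\varrho)|^2+|z(0)|^2$. On this event we conclude that
\begin{equation}\label{miss}
 \psi(y'(\varrho))\le C\delta X,\qquad X=h+|y(\varrho)-y_0|^2+(\lambda\varrho)^{5/8}.
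\end{equation}

\emph{Step 3: the costs.}
We claim that
\[
 v(t+\varrho,y'(\varrho))-v(t+\varrho,y(\varrho))\le C\Lambda\delta X .
\]
If $\varrho=\tau'$, the first term vanishes. If $\varrho=\tau$, we use (\ref{lipschitz}) and (\ref{miss}). If $\varrho=\lambda^{-1}$, then $X\ge1$, and we use (\ref{lipschitz}) with $M(\varrho)\le C\delta$. This proves the claim. The running costs up to time $\varrho$ differ by at most $C\delta\varrho\le C\delta X$.

By (\ref{tail}),
\[
 \E(\lambda\varrho)^{5/8}\le\int_0^1r^{-3/8}\,\PP(\tau>r/\lambda)\,dr\le C\Lambda h\int_0^1r^{-7/8}dr\le C\Lambda h .
\]
Together with (\ref{displacement}) and $\lambda\varrho\le1$, this gives $\E X\le C\Lambda h$. The two inequalities in (\ref{dpp}) now yield $v(t,y_0')\le J(t,y_0;u)+C\Lambda^2h\delta$. We take the infimum over $u$ and exchange the roles of the two states.
\end{proof}

Next we compare states with different norms. We let the noise carry the outer state either to the sphere or to the level of the inner state.

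\begin{proposition}\label{prop:boundary}
Let $y_0,y_0'\in\cR$, $h=\psi(y_0')>0$ and $\psi(y_0)\le h$. Then
\[
 v(t,y_0)\le\frac{\psi(y_0)}h\,v(t,y_0')+C\Lambda^{5/2}\big(h^2+|y_0-y_0'|^2\big).
\]
\end{proposition}

\begin{proof}
If $h>c_1/\Lambda$, then $v(t,y_0)\le C\Lambda h\le C\Lambda^2h^2$. Otherwise, let $y$ start at $y_0$ with control zero, and let $\zeta$ be as in Lemma \ref{lem:ruin}. Then $\lambda\,\E\zeta\le C\Lambda h^2$, and (\ref{displacement}) gives $\E|y(\zeta)-y_0|\le C\Lambda^{1/2}h$. Since $v$ vanishes on the sphere, Lemmas \ref{lem:value} and \ref{lem:tangential} imply
\[
 v(t,y_0)\le C\,\E\zeta+\PP\big(\psi(y(\zeta))=h\big)\,v(t,y_0')+C\Lambda^2h\,\E|y(\zeta)-y_0'| .
\]
The probability is at most $\psi(y_0)/h+C\Lambda h$, and $v(t,y_0')\le C\Lambda h$. The claim follows.
\end{proof}

The last estimate of this section is needed for the sharpness of the exponent. It shows that the second moment of the cost is at least of first order in $\psi$.

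\begin{lemma}\label{lem:hopf}
For every $T_1<T$ there is $c_*>0$ such that, for all $t\le T_1$, all $y_0\in\cR$ and all controls,
\[
 \E\Big(\int_0^\tau f(t+s,y(s),u(s))\,ds\Big)^2\ge c_*\psi(y_0).
\]
\end{lemma}

\begin{proof}
Put $t_1=(T-T_1)/2$. By Lemma \ref{lem:ruin}, we can fix $h>0$ so small that $\psi(y_0)\le h$ implies
\[
 \PP\big(\psi(y(\zeta))=h,\ \zeta\le t_1\big)\ge\psi(y_0)\Big(\frac1h-C\Lambda-\frac{Ch}{\sigma^2t_1}\Big)\ge\frac{\psi(y_0)}{2h}.
\]
By conditioning at $\zeta$ and Jensen's inequality, it suffices to prove $J(t,y_0;u)\ge c_*$ whenever $\psi(y_0)\ge h$ and $t\le T-t_1$.

Let $\nu=\sigma/\sqrt{\lambda_1}$. By (\ref{displacement}) and (\ref{apriori}), there is $t_2\in(0,t_1]$, independent of such $y_0$ and of $u$, with $\PP(\tau\le t_2)\le\frac14$ and
\[
 |(y(s)-y_0-\sigma W(s),e_1)|\le C\lambda s\le\tfrac14\nu\sqrt s\qquad\text{for }s\le t_2\wedge\tau .
\]
The variable $(y_0+\sigma W(s)-y_d(t+s),e_1)$ is Gaussian with variance $\nu^2s$. Its modulus therefore exceeds $\frac12\nu\sqrt s$ with probability at least $\frac12$. Hence, for each $s\in(0,t_2]$, we have $\tau>s$ and $\ell(t+s,y(s))\ge c\nu^2s$ with probability at least $\frac14$. Integration over $s$ completes the proof.
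\end{proof}

\section{Mixing Two Controls}

In this section we also assume
\begin{itemize}
 \item[(A4)] $\lambda_N^{5/4}\,\eta\le c_0\,\sigma^3$, where $\eta=\|P_N^\perp F\|_{\mathcal L(\cU;H)}$.
\end{itemize}
The constant $c_0>0$ depends only on the data and is fixed in the following proof.

\begin{proposition}\label{prop:mix}
Assume (A1)--(A4). Then all $u_1,u_2\in U$ satisfy
\[
 \E\int_0^{\tau_m^{u_1}\wedge\tau_m^{u_2}}\|u_1-u_2\|_\cU^2\,dt\le C_*\,\mathcal G,\qquad \mathcal G=J_m(u_1)+J_m(u_2)-2J_m^* .
\]
\end{proposition}

\begin{proof}
By (\ref{stability}), both sides are continuous in $(u_1,u_2)$. We may therefore assume that $u_i=\mathbf u_i(\cdot,W)$ is simple for $i=1,2$. Fix $t_0\in[0,T]$, and take a common partition that contains $t_0$.

\emph{Step 1: construction of the mixture.}
We consider the system
\begin{gather*}
 d\theta=\theta(1-\theta)\langle k,dW\rangle,\qquad dW_1=dW-(1-\theta)k\,dt,\qquad dW_2=dW+\theta k\,dt,\\
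 k=\one_{(t_0,T]}\,\sigma^{-1}P_NF(\tilde u_1-\tilde u_2),\qquad \tilde u_i=\mathbf u_i(\cdot,W_i),
\end{gather*}
with $\theta(0)=\frac12$ and $W_i(0)=0$. On each interval of the partition, $k$ is constant in time, bounded, and determined at the left endpoint. Hence the system has a unique $(\cF_t)$-adapted solution, and $0<\theta<1$.

The processes $2\theta$ and $2(1-\theta)$ are the stochastic exponentials of $\int(1-\theta)\langle k,dW\rangle$ and $-\int\theta\langle k,dW\rangle$. By Girsanov's theorem, $W_1$ is an $(\cF_t)$-Brownian motion under $2\theta(T)\PP$, and so is $W_2$ under $2(1-\theta(T))\PP$.

Let $y_i$ start at $\xi$ with noise $W_i$ and control $\tilde u_i$, and let $\tau_i$ be its exit time. We set
\[
 \varsigma=\tau_1\wedge\tau_2\wedge T\wedge\inf\{t:|\theta(t)-\tfrac12|\ge\tfrac14\}.
\]
Up to time $t_0$ we have $W_i=W$ and $\tilde u_i=u_i$. Thus $\varsigma\wedge t_0=\tau_m^{u_1}\wedge\tau_m^{u_2}\wedge t_0$. Define
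\[
 \bar f=\theta f(\cdot,y_1,\tilde u_1)+(1-\theta)f(\cdot,y_2,\tilde u_2),\qquad
 \bar v=\theta(\varsigma)v(\varsigma,y_1(\varsigma))+(1-\theta(\varsigma))v(\varsigma,y_2(\varsigma)).
\]
We apply (\ref{after}) and the second inequality in (\ref{dpp}) under each of the two measures. Since $\theta$ is a martingale, this gives
\begin{equation}\label{average}
 \E\Big[\int_0^\varsigma\bar f\,dt+\bar v\Big]\le\frac12\big(J_m(u_1)+J_m(u_2)\big).
\end{equation}
The process $u=\theta\tilde u_1+(1-\theta)\tilde u_2$ is a control. Let $y$ be its state, with initial value $\xi$ and noise $W$, and let $\tau$ be the exit time of $y$.

\emph{Step 2: comparison of the states.}
Put
\[
 Y=\int_0^{\varsigma\wedge t_0}\|u_1-u_2\|_\cU\,dt,\qquad
 \Gamma^2=\int_{\varsigma\wedge t_0}^\varsigma\|\tilde u_1-\tilde u_2\|_\cU^2\,dt,\qquad
 \Delta=\sup_{t\le\varsigma}|y_1-y_2| .
\]
We have $dW_1-dW_2=-k\,dt$. Hence $y_1-y_2$ has no martingale part. It is forced by $F(u_1-u_2)$ before $t_0$, and only by $P_N^\perp F(\tilde u_1-\tilde u_2)$ after $t_0$. By (\ref{semigroup}) and Lemma \ref{lem:gronwall},
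\begin{equation}\label{Delta}
 \Delta\le C(Y+\eta\Gamma).
\end{equation}
The process $\hat y=\theta y_1+(1-\theta)y_2$ stays in the ball up to time $\varsigma$. Since $B$ is bilinear and $\theta\,dW_1+(1-\theta)\,dW_2=dW$, the product rule in $H$ gives
\[
 d\hat y=-\big[A\hat y+B(\hat y)+\theta(1-\theta)B(y_1-y_2)-Fu\big]dt+\sigma\,dW+(y_1-y_2)\,d\theta .
\]
Let $\Xi=\sup_{t\le\varsigma\wedge\tau}|y-\hat y|$. By Lemmas \ref{lem:B} and \ref{lem:gronwall},
\[
 \Xi\le C\Delta^2+C\sup_{t\le T}\Big|\int_0^te^{-(t-s)A}\one_{\{s\le\varsigma\}}(y_1-y_2)\,d\theta\Big| .
\]
We have $\int_0^\varsigma|k|^2dt\le C\sigma^{-2}\Gamma^2$. Proposition \ref{prop:maximal}, the It\^o isometry and the Cauchy-Schwarz inequality therefore yield
\begin{equation}\label{Xi}
 \E\,\Xi+\E\big[\Delta\,|\theta(\varsigma)-\tfrac12|\big]\le C\,\E\Delta^2+C\sigma^{-1}\big(\E\Delta^2\;\E\Gamma^2\big)^{1/2}.
\end{equation}

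\emph{Step 3: comparison of the remaining costs.}
We claim that
\begin{equation}\label{terminal}
 v(\varsigma\wedge\tau,y(\varsigma\wedge\tau))\le\bar v+C\Lambda\,\Xi+C\Lambda\Delta\,|\theta(\varsigma)-\tfrac12|+C\Lambda^{5/2}\Delta^2 .
\end{equation}
If $\tau\le\varsigma$ or $\varsigma=T$, the left side vanishes. In the other cases we evaluate all processes at time $\varsigma$. Then $|y-y_i|\le\Xi+\Delta$, so (\ref{terminal}) follows from (\ref{lipschitz}) if $|\theta-\frac12|=\frac14$.

By symmetry, it remains to treat the case $\psi(y_1)=0$. Put $h=\psi(y_2)$, so that $h\le2m\Delta$. The identity $\psi(\hat y)=(1-\theta)h+\theta(1-\theta)|y_1-y_2|^2$ implies
\begin{equation}\label{psiy}
 \psi(y)\le(1-\theta)h+\Delta^2+2m\,\Xi .
\end{equation}
If $\psi(y)\ge h$, then (\ref{psiy}) and $\theta\ge\frac14$ give $h\le C(\Delta^2+\Xi)$. The same bound holds if $\Xi\ge\Delta$. In both cases $\psi(y)\le C(\Delta^2+\Xi)$, and (\ref{terminal}) follows from (\ref{lipschitz}).

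Otherwise $\psi(y)<h$ and $|y-y_2|\le2\Delta$. Proposition \ref{prop:boundary}, (\ref{psiy}) and the bound $v(\varsigma,y_2)\le C\Lambda h$ then give
\[
 v(\varsigma,y)\le(1-\theta)v(\varsigma,y_2)+C\Lambda(\Delta^2+\Xi)+C\Lambda^{5/2}\Delta^2 .
\]
This proves (\ref{terminal}).

\emph{Step 4: conclusion.}
Up to time $\varsigma$ we have $\theta(1-\theta)\ge\frac3{16}$. Since $\ell$ is convex and the control cost is quadratic,
\[
 0\le f(\cdot,\hat y,u)\le\bar f-\tfrac3{32}\|\tilde u_1-\tilde u_2\|_\cU^2 .
\]
Moreover, $f(\cdot,y,u)\le f(\cdot,\hat y,u)+C\,\Xi$ up to time $\varsigma\wedge\tau$. We apply the first inequality in (\ref{dpp}) to $u$ and $\varsigma\wedge\tau$. Using (\ref{average}), (\ref{Xi}) and (\ref{terminal}), we obtain
\[
 \frac3{32}\,\E\int_0^\varsigma\|\tilde u_1-\tilde u_2\|_\cU^2\,dt\le\frac12\mathcal G+C\Lambda^{5/2}\E\Delta^2+C\Lambda\sigma^{-1}\big(\E\Delta^2\;\E\Gamma^2\big)^{1/2}.
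\]
Let $L=\lambda^{5/4}\sigma^{-3}$. Then $\Lambda^{5/2}\le L^2$ and $\Lambda\sigma^{-1}\le L$. By Young's inequality and (\ref{Delta}), the sum of the last two terms is at most
\[
 \big(\tfrac1{32}+CL^2\eta^2\big)\E\Gamma^2+CL^2\,\E Y^2 .
\]
Assumption (A4) says that $L\eta\le c_0$. We fix $c_0$ so that $Cc_0^2\le\frac1{16}$. Then the term with $\E\Gamma^2$ is absorbed by the left side.

Put $r(t)=\|u_1(t)-u_2(t)\|_\cU$ for $t\le\tau_m^{u_1}\wedge\tau_m^{u_2}$, and $r(t)=0$ afterwards. We have shown that
\[
 \phi(t_0):=\E\int_0^{t_0}r^2\,dt\le6\,\mathcal G+CL^2\,\E\Big(\int_0^{t_0}r\,dt\Big)^2\qquad\text{for all }t_0\le T .
\]
For every $\varepsilon>0$,
\[
 \Big(\int_0^{t_0}r\,dt\Big)^2=2\int_0^{t_0}r(t)\int_0^tr(s)\,ds\,dt\le\varepsilon\int_0^{t_0}r^2\,dt+\frac T\varepsilon\int_0^{t_0}\!\!\int_0^tr^2\,ds\,dt .
\]
The choice $\varepsilon=(2CL^2)^{-1}$ gives $\phi(t_0)\le12\,\mathcal G+C_*\int_0^{t_0}\phi\,dt$. Gronwall's inequality completes the proof.
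\end{proof}

\section{The Order of Growth at the Optimal Control}

We first prove the lower bound for the cost, together with existence and uniqueness of the optimal control.

\begin{theorem}\label{thm:lower}
Assume (A1)--(A4). Then $J_m$ has a unique minimizer $\overline u$ in $U$, and every $u\in U$ satisfies
\begin{equation}\label{main}
 \E\int_0^{\tau_m^u\wedge\tau_m^{\overline u}}\|u-\overline u\|_\cU^2\,dt+\big(\E|\tau_m^u-\tau_m^{\overline u}|\big)^2+\|u-\overline u\|_1^2\le C_*\big(J_m(u)-J_m(\overline u)\big).
\end{equation}
Consequently, for every $p\in[1,\infty)$ there is $\kappa_p>0$ such that
\[
 J_m(u)\ge J_m(\overline u)+\kappa_p\|u-\overline u\|_p^{2p}\qquad\text{for all }u\in U .
\]
In particular, (\ref{growth}) holds on all of $U$ with $q=4$.
\end{theorem}

\begin{proof}
Let $u_1,u_2\in U$, and let $\mathcal G$ be as in Proposition \ref{prop:mix}. We split $\|u_1-u_2\|_1$ at the two stopping times $\tau_m^{u_1}$ and $\tau_m^{u_2}$.

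The part before both times is at most $C_*\sqrt{\mathcal G}$ by Proposition \ref{prop:mix}. Hence (\ref{stability}) gives $\E|\tau_m^{u_1}-\tau_m^{u_2}|\le C_*\sqrt{\mathcal G}$. Since $K$ is bounded, this controls the part between the two times. By (\ref{after}), $\E\int_{\tau_m^{u_i}}^T\|u_i\|_\cU^2\,dt\le2\mathcal G$, which controls the part after both times. Using the boundedness of $K$ again, we find
\[
 \|u_1-u_2\|_p^p\le(\operatorname{diam}K)^{p-1}\|u_1-u_2\|_1,\qquad \|u_1-u_2\|_1\le C_*\sqrt{\mathcal G}.
\]
Thus every minimizing sequence is a Cauchy sequence for $\|\cdot\|_2$. The set $U$ is closed and $J_m$ is continuous, so the limit $\overline u$ is a minimizer. The choice $u_1=u$, $u_2=\overline u$ gives the stated inequalities, and these imply uniqueness.
\end{proof}

The next theorem shows that the exponent cannot be lowered. It does not use (A4), and so it also covers $F=I$ with $\beta=\frac12$. Its constants may depend on $\overline u$.

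\begin{theorem}\label{thm:upper}
Assume (A1)--(A3). Suppose that $0$ is an interior point of $K$ and that $H_N\subset F(\cU)$. Let $\overline u$ be a local minimizer of $J_m$ in $(U,\|\cdot\|_2)$. Then there are controls $u_\varepsilon\in U$ with $\|u_\varepsilon-\overline u\|_2\to0$ as $\varepsilon\to0$ such that, for small $\varepsilon>0$,
\begin{equation}\label{sharp}
 J_m(u_\varepsilon)-J_m(\overline u)\le C_*\varepsilon^2,\qquad \|u_\varepsilon-\overline u\|_2^2\ge c_*\varepsilon .
\end{equation}
In particular, (\ref{growth}) fails in every neighborhood of $\overline u$, for every $q<4$ and every $\kappa>0$.
\end{theorem}

\begin{proof}
Let $\overline y$ be the state of $\overline u$, and put $\overline\tau=\tau_m^{\overline u}$. Choose $R>0$ such that $K$ contains the closed ball of radius $2R$ about zero. Choose a linear map $S\colon H_N\to\cU$ with $FS=\sigma I$.

\emph{Step 1: the constraint is inactive near the final time.}
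We have $\overline u=0$ on $(\overline\tau,T]$, because otherwise a slight reduction of $\overline u$ on this interval would lower the cost.

For $T_0<T$, let $u'$ vanish on $\{t>T_0,\ \|\overline u(t)\|_\cU>R\}$ and agree with $\overline u$ elsewhere. This change lowers the control cost by at least $\frac R2\|u'-\overline u\|_1$. By (\ref{stability}) and conditioning at $T_0$, it raises the tracking cost by at most $C_*\sqrt{T-T_0}\,\|u'-\overline u\|_1$. Moreover, $\|u'-\overline u\|_2^2\le C(T-T_0)$. If $T_0$ is close to $T$, local optimality therefore forces $u'=\overline u$. We fix such a $T_0$, so that
\[
 \|\overline u\|_\cU\le R\qquad\text{almost everywhere on }(T_0,T]\times\Omega .
\]

\emph{Step 2: perturbations that move the switching time.}
Let $g=\mathbf g(\cdot,W)$ be a bounded simple process with values in $H_N$ that vanishes outside $(T_0,T]$. Write $\overline u=\overline{\mathbf u}(\cdot,W)$, and define
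\[
 W^\varepsilon(t)=W(t)+\varepsilon\int_0^t\mathbf g(s,W^\varepsilon)\,ds,\qquad
 u_\varepsilon=\overline{\mathbf u}(\cdot,W^\varepsilon)+\varepsilon S\mathbf g(\cdot,W^\varepsilon).
\]
The first equation is solved interval by interval. By Girsanov's theorem, the law of $W^\varepsilon$ under $\PP$ is the law of $W$ under $D_\varepsilon\PP$, where
\[
 D_\varepsilon=\exp\Big(\varepsilon\int_0^T\langle g,dW\rangle-\frac{\varepsilon^2}2\int_0^T|g|^2\,dt\Big).
\]
By Step 1, $u_\varepsilon\in U$ for small $\varepsilon$ of either sign. We also have $\|u_\varepsilon-\overline u\|_2\to0$. To see this, approximate $\overline{\mathbf u}$, as a map from path space to $L^2(0,T;\cU)$, in $L^4$ by bounded continuous maps. Then use that $W^\varepsilon\to W$ uniformly and that $D_\varepsilon$ is bounded in $L^2$.

Since $Fu_\varepsilon\,dt+\sigma\,dW=F\overline{\mathbf u}(\cdot,W^\varepsilon)\,dt+\sigma\,dW^\varepsilon$, the state of $u_\varepsilon$ and the time $\tau_\varepsilon=\tau_m^{u_\varepsilon}$ are obtained from $\overline y$ and $\overline\tau$ by replacing $W$ with $W^\varepsilon$. In particular,
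\begin{equation}\label{off}
 \|u_\varepsilon\|_\cU\le C_*|\varepsilon|\qquad\text{on }(\tau_\varepsilon,T].
\end{equation}
With $\Phi=\int_0^{\overline\tau}f(t,\overline y,\overline u)\,dt$, we get
\[
 J_m(u_\varepsilon)=\E\Big[D_\varepsilon\Big(\Phi+\varepsilon\int_0^T(\overline u,Sg)_\cU\,dt+\frac{\varepsilon^2}2\int_0^T\|Sg\|_\cU^2\,dt\Big)\Big].
\]
This is a smooth function of $\varepsilon$ with a local minimum at zero. The first bound in (\ref{sharp}) follows.

By the martingale representation theorem, $\Phi=\E\Phi+\int_0^T\langle Z,dW\rangle$ for a predictable process $Z$. The derivative of $J_m(u_\varepsilon)$ at zero equals $\E\int_0^T\langle Z+S^*\overline u,g\rangle\,dt$, and it vanishes for every $g$ as above. Therefore
\begin{equation}\label{Z}
 Z=-S^*\overline u\qquad\text{almost everywhere on }(T_0,T]\times\Omega .
\end{equation}

\emph{Step 3: choice of $g$.}
Fix $T_1\in(T_0,T)$. The drift $b$ in (\ref{split}) is bounded up to time $\overline\tau$. Hence, under an equivalent measure, $P_N\overline y=P_N\xi+\sigma\widetilde W$ up to time $\overline\tau$, where $\widetilde W$ is a Brownian motion. If $\sigma|\widetilde W|<\frac12(m-|\xi|)$ on $[0,T]$, then $\overline\tau=T$ by (\ref{apriori}). Thus the event $\{\overline\tau\ge T_1\}$ has positive probability.

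On this event, $\sigma|W(T_1)-W(T_0)|\le2m+C\lambda T$. The event is therefore not independent of $W(T_1)-W(T_0)$, and so $\overline\tau\wedge T_1$ is not $\cF_{T_0}$-measurable. Hence the integrand in its martingale representation does not vanish on $(T_0,T]$. By the density of simple processes, we can choose $g$ such that $\E[(\overline\tau\wedge T_1)\int_0^T\langle g,dW\rangle]<0$. For small $\varepsilon>0$, this gives
\begin{equation}\label{shift}
 \E\big[\overline\tau\wedge T_1-\tau_\varepsilon\wedge T_1\big]=\E\big[(1-D_\varepsilon)(\overline\tau\wedge T_1)\big]\ge c_*\varepsilon .
\end{equation}

\emph{Step 4: the distance of the controls.}
Put
\[
 \varrho=\overline\tau\wedge\tau_\varepsilon,\qquad \Omega_\varepsilon=\{T_0\le\varrho<T_1\}\in\cF_\varrho,\qquad
 \Phi_\varrho=\int_\varrho^{\overline\tau}f(t,\overline y,\overline u)\,dt .
\]
Since $u_\varepsilon=\overline u$ on $[0,T_0]$, the random variable on the left of (\ref{shift}) vanishes outside $\Omega_\varepsilon$. On $\Omega_\varepsilon$ it is at most $\overline\tau-\varrho$. We condition at $\varrho$ and apply first (\ref{mean}) and then Lemma \ref{lem:hopf}. This yields
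\begin{equation}\label{chain}
 \varepsilon\le C_*\E\big[\one_{\Omega_\varepsilon}\psi(\overline y(\varrho))\big]\le C_*\E\big[\one_{\Omega_\varepsilon}\Phi_\varrho^2\big].
\end{equation}
We have $\Phi_\varrho=\E[\Phi_\varrho|\cF_\varrho]+\int_\varrho^T\langle Z,dW\rangle$, and we estimate the two terms separately.

On $\Omega_\varepsilon$, one of the states of $\overline u$ and $u_\varepsilon$ lies on the sphere at time $\varrho$. Hence (\ref{mean}) and (\ref{stability}) give
\[
 0\le\E[\Phi_\varrho|\cF_\varrho]\le C_*\psi(\overline y(\varrho))\le C_*\int_0^T\|u_\varepsilon-\overline u\|_\cU\,dt\qquad\text{on }\Omega_\varepsilon .
\]
The interval $(\varrho,\overline\tau]$ is contained in $(\tau_\varepsilon,T]$, and $\overline u$ vanishes after $\overline\tau$. Thus (\ref{Z}) and (\ref{off}) give
\[
 \E\Big[\one_{\Omega_\varepsilon}\int_\varrho^T|Z|^2\,dt\Big]\le C_*\E\int_\varrho^{\overline\tau}\|\overline u\|_\cU^2\,dt\le C_*\big(\|u_\varepsilon-\overline u\|_2^2+\varepsilon^2\big).
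\]
Inserting both estimates into (\ref{chain}), we obtain $\varepsilon\le C_*(\|u_\varepsilon-\overline u\|_2^2+\varepsilon^2)$. This proves the second bound in (\ref{sharp}).

Finally, (\ref{growth}) and (\ref{sharp}) together imply $\varepsilon^{q/2}=O(\varepsilon^2)$, and hence $q\ge4$.
\end{proof}

We close with a class of problems to which both theorems apply.

\begin{corollary}
Assume (A1). Let $K$ be a closed ball of positive radius about zero, and let $F=A^{-s}$ with $s>(3n-1)/4$. Choose $r$ with
\[
 \frac{n-2}4<r<\frac{4s-5}{12},
\]
and set $\sigma=\lambda_N^{-r}$. Then, for every sufficiently large $N$, there is a unique optimal control $\overline u$. For each $p\in[1,\infty)$ and $q>0$, an inequality
\[
 J_m(u)\ge J_m(\overline u)+\kappa\|u-\overline u\|_p^{\,q}
\]
holds near $\overline u$ with some $\kappa>0$ if and only if $q\ge2p$.
\end{corollary}

\begin{proof}
We have $\sigma^2N\le C\lambda_N^{n/2-2r}=o(\lambda_N)$ and $\lambda_N^{5/4}\eta\,\sigma^{-3}\le\lambda_N^{5/4-s+3r}\to0$. Hence (A2)--(A4) hold for large $N$. Moreover, $H_N\subset F(\cU)$. Theorem \ref{thm:lower} gives the optimal control and the inequality for $q\ge2p$.

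Let $u_\varepsilon$ be as in Theorem \ref{thm:upper}, and put $w=u_\varepsilon-\overline u$. Then $\|w\|_2^2\ge c_*\varepsilon$, and $\|w\|_1\le C_*\varepsilon$ by (\ref{main}). It follows that $\|w\|_p^p$ is at least a positive multiple of $\varepsilon$. For $p\le2$ this holds because $w$ is bounded. For $p>2$ it follows from H\"older's inequality $\|w\|_2^{2(p-1)}\le\|w\|_1^{p-2}\|w\|_p^p$. Since $J_m(u_\varepsilon)-J_m(\overline u)\le C_*\varepsilon^2$, the inequality requires $q\ge2p$.
\end{proof}

\section{Conclusion}

We determined the order of growth of the stopped cost functional for the Navier-Stokes equations with additive noise on finitely many modes. Under (A1)--(A4), the optimal control exists and is unique. The growth is quadratic in the $L^2$-distance taken up to the earlier of the two exit times, and it is at least quartic in the full $L^2$-distance. Under the assumptions of Theorem \ref{thm:upper}, no exponent below four is possible. In that setting, a second order condition that implies quadratic growth in $L^2$ can never be satisfied.

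We do not claim that the exponents in (A4) are optimal. It remains open whether the quartic lower bound holds for $F=I$, and whether the two theorems extend to multiplicative noise.

\begin{thebibliography}{99}

\bibitem{bsy} E. Bayraktar, Q. Song, and J. Yang. On the continuity of stochastic exit time control problems. arXiv:0907.0062.

\bibitem{bt2} P. Benner and C. Trautwein. Optimal control problems constrained by the stochastic Navier-Stokes equations with multiplicative L\'evy noise. \emph{Math. Nachr.}, 292, 2019.

\bibitem{bt} P. Benner and C. Trautwein. A stochastic maximum principle for control problems constrained by the stochastic Navier-Stokes equations. arXiv:1810.12119, 2018.

\bibitem{bn} R. Buckdahn and T. Nie. Generalized Hamilton-Jacobi-Bellman equations with Dirichlet boundary and stochastic exit time optimal control problem. arXiv:1412.0730.

\bibitem{cns} L. Caffarelli, L. Nirenberg, and J. Spruck. The Dirichlet problem for nonlinear second-order elliptic equations I. Monge-Amp\`ere equation. \emph{Comm. Pure Appl. Math.}, 37, 1984.

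\bibitem{cww} E. Casas, D. Wachsmuth, and G. Wachsmuth. Sufficient second-order conditions for bang-bang control problems. \emph{SIAM J. Control Optim.}, 55, 2017.

\bibitem{cz} R. Cesari and H. Zheng. Stochastic maximum principle for optimal liquidation with control-dependent terminal time. arXiv:2107.08489.

\bibitem{dd} G. Da Prato and A. Debussche. Dynamic programming for the stochastic Navier-Stokes equations. \emph{M2AN Math. Model. Numer. Anal.}, 34, 2000.

\bibitem{fsw} F. de Feo, A. \'Swi\k{e}ch, and L. Wessels. Stochastic optimal control in Hilbert spaces: $C^{1,1}$ regularity of the value function and optimal synthesis via viscosity solutions. arXiv:2310.03181.

\bibitem{djns} A. Dom\'inguez Corella, N. Jork, \v{S}. Ne\v{c}asov\'a, and J. S. H. Simon. Stability analysis of the Navier-Stokes velocity tracking problem with bang-bang controls. arXiv:2307.07283.

\bibitem{fzz} H. Frankowska, H. Zhang, and X. Zhang. First and second order necessary conditions for stochastic optimal controls. arXiv:1603.08274.

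\bibitem{fm} H. Fujita and H. Morimoto. On fractional powers of the Stokes operator. \emph{Proc. Japan Acad.}, 46, 1970.

\bibitem{gm} Y. Giga and T. Miyakawa. Solutions in $L_r$ of the Navier-Stokes initial value problem. \emph{Arch. Ration. Mech. Anal.}, 89, 1985.

\bibitem{gmr} N. Glatt-Holtz, J. C. Mattingly, and G. Richards. On unique ergodicity in nonlinear stochastic partial differential equations. \emph{J. Stat. Phys.}, 166, 2017.

\bibitem{hs} E. Hausenblas and J. Seidler. Stochastic convolutions driven by martingales: maximal inequalities and exponential integrability. \emph{Stoch. Anal. Appl.}, 26, 2008.

\bibitem{he} D. Henry. \emph{Geometric Theory of Semilinear Parabolic Equations}. Springer, 1981.

\bibitem{ma} L. Manca. On the dynamic programming approach for the 3D Navier-Stokes equations. arXiv:math/0609389.

\bibitem{rz} C. Reisinger and Y. Zhang. Regularity and stability of feedback relaxed controls. arXiv:2001.03148.

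\bibitem{sh} A. N. Shiryaev. \emph{Optimal Stopping Rules}. Springer, 1978.

\bibitem{tr} F. Tr\"oltzsch. \emph{Optimal Control of Partial Differential Equations}. American Mathematical Society, 2010.

\bibitem{zh} W. Zhou. Quasiderivative method for derivative estimates of solutions to degenerate elliptic equations. arXiv:1112.5689.

\end{thebibliography}

\end{document}
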